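\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Convergent Forced Responses of Unstable Linear Singularly Perturbed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forced responses of $N(\epsilon)\dot x=x+Bu$ are studied, where the nonsingular matrix $N(\epsilon)$ tends to a nilpotent matrix $N$ and $(N,B)$ is controllable. No stability is assumed. The inputs whose responses converge as distributions are proved to be dense among locally integrable inputs if and only if the eigenvalues of the matrices $N(\epsilon)^{-1}$ satisfy a Blaschke condition in which they are counted by a capacity. If the condition fails, a single-input system has no such input except zero. A second necessary and sufficient condition decides when convergence can be restored, for every smooth input of bounded support, by changing the input in an arbitrarily thin initial layer.
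\end{abstract}

\section{Introduction}

The fast part of a regular descriptor system has the form $N\dot x=x+Bu$, where $N\in\RR^{n\times n}$ is nilpotent of index $q$ and $B\in\RR^{n\times m}$. It is used as a model for the singularly perturbed problems
\begin{equation}\label{sys}
N(\epsilon)\dot x(t)=x(t)+Bu(t),\quad t\ge0,\qquad x(0)=0,
\end{equation}
in which $N(\epsilon)$ is real and nonsingular and $N(\epsilon)\to N$ as $\epsilon\to0$. The model is justified for an input $u$ when the solutions
\begin{equation}\label{sol}
x_\epsilon(t)=\int_0^t\exp\{N(\epsilon)^{-1}(t-s)\}N(\epsilon)^{-1}Bu(s)\,ds
\end{equation}
converge as distributions to
\begin{equation}\label{red}
x=-\sum\nolimits_{j=0}^{q-1}N^jB\,D^ju .
\end{equation}
Here $D$ is the distributional derivative. The problem with forcing $f$ and initial state $x_0$ is included: take $B=I$ and $u=f+x_0$, and subtract $x_0$ from the state.

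Yan \cite{Yan} proved, for forcing of class $C^{q-1}$, that (\ref{red}) is the only possible limit. He also proved that it is attained for all such data if $\int_0^\infty\|N(\epsilon)^k\exp\{N(\epsilon)^{-1}t\}\|\,dt$ stays bounded for some $k$. The second result concerns stable perturbations. The first concerns a single input and an arbitrary perturbation, and it invites a question. \emph{If the perturbation is unstable, can the input itself make the responses converge?} One input must then suppress infinitely many modes $e^{\lambda t}$, whose growth rates may be unbounded.

We answer this under the controllability assumption $\operatorname{rank}[N\ \,B]=n$. The answer is given by one explicit function $W$, defined in (\ref{W}) from the eigenvalues of the matrices $N(\epsilon)^{-1}$.
\begin{itemize}
\item If $W(1)=\infty$, the inputs with convergent responses are nowhere dense in $L^1_{\rm loc}$. For $m=1$ the only one is zero (Theorem \ref{Tdiv}).
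\item If $W(1)<\infty$, they are dense and include smooth pulses of arbitrarily short duration (Theorem \ref{Tconv}).
\item Every smooth input of bounded support can be changed on an arbitrarily short interval $[0,\tau]$ so that the responses converge if and only if $W(z)\to0$ as $\Re z/\log(2+|z|)\to\infty$ (Theorem \ref{Tcorr}).
\end{itemize}
For instance, the sequence $N+j^{-1}I$ falls under the first statement, while the more unstable sequence $N+j^{-2}I$ has the correction property in the third.

Convergence of the natural response in the boundary layer was studied by Francis \cite{Francis} and Cobb \cite{Cobb}. The closest result for our question is the theorem on bounded moments of Mikusi\'nski and Ryll-Nardzewski \cite{MR}; see also \cite{Boas}. It says that an integrable $v$ vanishes if the integrals $\int_0^Te^{\lambda_jt}v(t)\,dt$ are bounded, where the $\lambda_j$ are positive and uniformly separated and $\sum1/\lambda_j=\infty$. Uniqueness theorems for analytic functions that decay along a sequence are found in \cite{Eiderman,LS,Hayman,PT}. In the opposite direction, short pulses whose Laplace transforms vanish on a sparse sequence are classical \cite{LK}, and moment problems of this kind are a standard tool in control \cite{FR}.

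The eigenvalues in (\ref{sys}) may cluster, fill curves, or approach the imaginary direction. Exact cancellation is then too much to ask (Example \ref{Ex2}). We therefore determine all sets of complex exponents for which the theorem on bounded moments holds (Corollary \ref{Cmom}); we know of no earlier criterion for arbitrary sets. Its form is modelled on the Wiener-type tests for minimal thinness over Whitney squares due to Ess\'en and Aikawa \cite{AE}.

\section{Notations and Definitions}

The parameter $\epsilon$ runs over a relatively closed subset of $(0,1]$ that accumulates at $0$, and $N(\epsilon)$ is continuous on this set. Both sequences and intervals are thus allowed. We always assume
\begin{equation}\label{rank}
\operatorname{rank}[N\ \,B]=n ,
\end{equation}
although only the necessity of our conditions depends on this. Let $\Lambda$ be the union of the spectra of all the matrices $N(\epsilon)^{-1}$.

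Functions on $\RR_+=[0,\infty)$ are extended by zero, and $e_\lambda$ denotes the function $e^{\lambda t}$ on $\RR_+$. The unit mass at $a$ is $\delta_a$, and $\hat v(z)=\int e^{-zt}v(t)\,dt$ is the Laplace transform. A family of distributions is \emph{bounded} if it is bounded on each test function. For distributions supported in $\RR_+$, convolution is jointly sequentially continuous, and convolution with a fixed element preserves boundedness. The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}
An input $u\in L^1_{\rm loc}(\RR_+,\RR^m)$ is \emph{admissible} if $x_\epsilon$ converges in the sense of distributions as $\epsilon\to0$. It is \emph{strongly admissible} if $u\in C_c^\infty((0,\infty),\RR^m)$ and $x_\epsilon$ converges, with all derivatives, uniformly on bounded intervals.
\end{definition}

Both classes are linear spaces. The limit solves $(ND-I)x=Bu$, so it is (\ref{red}).

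Let $\HH=\{\Re z>0\}$, and put $\rho(z,w)=|z+\bar w|$ on $\overline\HH$. This function is symmetric and satisfies
\[
\rho(z,w)\le|z-\zeta|+\rho(\zeta,w)\le\rho(z,\zeta)+\rho(\zeta,w).
\]
For a positive measure $\mu$ on $\overline\HH$, put
\[
V_\mu(z)=\int\rho(z,w)^{-2}\,d\mu(w).
\]
On $\HH$ this function is either identically infinite or everywhere finite. In the latter case $V_\mu(r)\to0$ as $r\to+\infty$.

By a \emph{square} we mean a set
\[
Q=\{z:\ \ell\le\Re z<2\ell,\ \ j\ell\le\Im z<(j+1)\ell\},\qquad \ell\in\{1,2,4,\dots\},\quad j\in\mathbb Z .
\]
Its side is $\ell=\ell_Q$ and its centre is $z_Q$. The squares partition $\{\Re z\ge1\}$. For $z,z'\in\overline Q$ and $w\in\overline\HH$,
\begin{equation}\label{har}
\rho(z',w)\le3\rho(z,w),\qquad\text{and so}\qquad V_\mu(z)\le9V_\mu(z').
\end{equation}

\begin{definition}
Let $\Lambda_Q$ be the closure of $\Lambda\cap Q$, and let
\[
\kappa_Q(z,w)=\min\Big\{1,\ \frac1{\ell}\log^+\frac{2\ell}{|z-w|}\Big\},\qquad \kappa_Q(z,z)=1 .
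\]
The \emph{effective number} $\nu(Q)$ of eigenvalues in $Q$ is $0$ if $\Lambda_Q$ is empty. Otherwise
\begin{equation}\label{nu}
\frac1{\nu(Q)}=\min_p\iint\kappa_Q(z,w)\,dp(z)\,dp(w),
\end{equation}
where $p$ runs over the probability measures on $\Lambda_Q$. We put
\begin{equation}\label{W}
W(z)=\sum_Q\frac{\nu(Q)\,\ell_Q}{|z+\bar z_Q|^2},\qquad z\in\HH .
\end{equation}
\end{definition}

For a sequence of perturbations, (\ref{nu}) is a finite quadratic program. Eigenvalues within distance $e^{-\ell}$ of one another are counted once. The number $\nu(Q)$ increases with $\Lambda$. Since $\kappa_Q\ge1/(3\ell)$ on $\overline Q\times\overline Q$, we have
\begin{equation}\label{nubd}
1\le\nu(Q)\le\min\{3\ell,\ \#\Lambda_Q\}\qquad\text{if }\Lambda_Q\ne\emptyset .
\end{equation}
Note that $W=V_\mu$ for $\mu=\sum\nu(Q)\ell_Q\delta_{z_Q}$. Our two conditions are
\begin{gather}
W(1)<\infty,\tag{C1}\\
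W(z)\to0\quad\text{as}\quad \Re z/\log(2+|z|)\to\infty.\tag{C2}
\end{gather}
The second implies the first.

The Green function of $\HH$ is $g(z,a)=\log(\rho(z,a)/|z-a|)$. From $\rho(z,a)^2-|z-a|^2=4\Re z\Re a$ and $\rho(z,a)\le|z-a|+2\Re z$ we get
\begin{equation}\label{green}
g(z,a)\ge\frac{2\Re z\Re a}{\rho(z,a)^2};\qquad
g(z,a)\le\frac{50\Re z\Re a}{\rho(z,a)^2}\ \ \text{if }|z-a|\ge\tfrac12\Re z .
\end{equation}

We shall use the following classical theorems.

\emph{Paley--Wiener--Schwartz} \cite[Theorem 7.3.1]{H1}. An entire function is the Laplace transform of a distribution supported in $[a,b]$ if and only if its modulus is at most $C(1+|z|)^C\max\{e^{-a\Re z},e^{-b\Re z}\}$ for some $C$.

\emph{Titchmarsh} \cite[Theorem 4.3.3]{H1}. For nonzero distributions of compact support, $\min\supp(v_1*v_2)=\min\supp v_1+\min\supp v_2$.

\emph{Factorization} \cite[Chapter II]{Garnett}. Let $G\not\equiv0$ be analytic in $\HH$, with $|G|\le1$ and with zeros $a$ listed by multiplicity. There are $\alpha\ge0$ and a positive measure $\mu_0$ on the imaginary axis such that
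\begin{equation}\label{fact}
-\log|G(z)|=(\alpha+V_{\mu_0}(z))\Re z+\sum\nolimits_ag(z,a).
\end{equation}

\emph{H\"ormander} \cite[Theorem 4.4.2]{H2}. Let $dA$ be area measure. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|F|^2e^{-\varphi}dA<\infty$, then $\bar\partial v=F$ has a solution with $\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}dA<\infty$.

\emph{Beurling--Malliavin} \cite{BM,MNH}. Let $\Omega\ge0$ be Lipschitz on $\RR$ with $\int\Omega(y)(1+y^2)^{-1}dy<\infty$. For every $\tau>0$ there is a nonzero $b\in L^2$, supported in $[0,\tau]$, with $|\hat b(\ii y)|\le e^{-\Omega(y)}$ for all real $y$.

\section{Divergence}

This section shows that a failure of (C1) excludes nearly all inputs. The main step is Lemma \ref{Ltwo}, which carries smallness of an analytic function from $\Lambda$ to the whole half-plane. The first lemma adapts two standard facts: Ugaheri's maximum principle and the weak type estimate for the modulus of the Bergman kernel.

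\begin{lemma}\label{Lpot}
{\rm(a)} If $\mu$ is carried by $E\subset\HH$ and $V_\mu\le M$ on $E$, then $V_\mu\le4M$ on $\overline\HH$.

{\rm(b)} Let $\mu$ be a measure on $\overline\HH$, and let $z\in\HH$ and $\sigma>0$. If $V_\mu(z)\le\sigma/72$, then, with an absolute constant $C$,
\[
\sum_{Q:\ \sup_{\overline Q}V_\mu>\sigma}\frac{\ell_Q^2}{\rho(z,z_Q)^2}\le\frac{C}{\sigma}V_\mu(z).
\]
\end{lemma}

\begin{proof}
(a) Given $z\in\HH$ and $\theta>1$, choose $a\in E$ with $\rho(z,a)\le\theta\rho(z,w)$ for all $w\in E$. Then $\rho(a,w)\le(1+\theta)\rho(z,w)$, so $V_\mu(z)\le(1+\theta)^2M$. Let $\theta\to1$. Monotone convergence gives the bound on the imaginary axis.

(b) We first show that, for any finite measure $\mu$,
\begin{equation}\label{weak}
A\{w\in\HH:V_\mu(w)>\sigma\}\le80\|\mu\|/\sigma .
\end{equation}
Let $E$ be a bounded Borel part of this set, and let $S(w)=\int_E\rho(w,\zeta)^{-2}dA(\zeta)$. By symmetry,
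\[
\int_ES\,dA\le2\int_E\int_0^{\Re w}\frac{\pi\,dr}{\Re w+r}\,dA(w)\le5A(E).
\]
Hence $E'=\{w\in E:S(w)\le10\}$ has at least half the area of $E$. By (a), the potential of area measure on $E'$ is at most $40$ everywhere. Fubini's theorem gives $\sigma A(E)/2\le\int_{E'}V_\mu\,dA\le40\|\mu\|$, which proves (\ref{weak}).

Now put $E_j=\{w:2^j\le\rho(z,w)<2^{j+1}\}$, and let $\mu_j$ be the restriction of $\mu$ to $E_{j-1}\cup E_j\cup E_{j+1}$. If $w\in E_j$ and $\zeta$ is outside this union, then $\rho(w,\zeta)\ge\rho(z,\zeta)/2$. Thus $V_{\mu-\mu_j}\le4V_\mu(z)\le\sigma/18$ on $E_j$. By (\ref{weak}),
\[
\int_{\{V_\mu>\sigma/9\}}\frac{dA(w)}{\rho(z,w)^2}
\le\sum_j4^{-j}A\{V_{\mu_j}>\sigma/18\}
\le\frac C\sigma\sum_j4^{-j}\|\mu_j\|\le\frac C\sigma V_\mu(z).
\]
By (\ref{har}), the squares in the statement lie in $\{V_\mu>\sigma/9\}$, and the result follows.
\end{proof}

\begin{lemma}\label{Ltwo}
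Let $0<\eta\le1$. Let $G$ be analytic in $\HH$ with $|G|\le1$, and suppose that $|G(\lambda)|\le e^{-\eta\Re\lambda}$ for all $\lambda\in\Lambda$ with $\Re\lambda\ge1$. Then, with an absolute constant $c\in(0,1)$,
\[
|G(z)|\le\exp\big(-c\eta\min\{1,W(z)\}\Re z\big),\qquad z\in\HH .
\]
\end{lemma}

\begin{proof}
We may assume $G\not\equiv0$. With the notation of (\ref{fact}), put $\mu=\mu_0+\sum_a2(\Re a)\delta_a$. By (\ref{green}),
\begin{equation}\label{both}
(\alpha+V_\mu(z))\Re z\le-\log|G(z)|\le(\alpha+25V_\mu(z))\Re z+\sum_{|z-a|<\Re z/2}g(z,a).
\end{equation}
Fix $z$ and put $\sigma=\eta/100$. If $\alpha+V_\mu(z)>\sigma/72$, the left inequality gives the result. Assume the contrary. It then suffices to prove $W(z)\le CV_\mu(z)/\eta$.

By (\ref{nubd}) and Lemma \ref{Lpot}(b), the squares with $\sup_{\overline Q}V_\mu>\sigma$ contribute at most $CV_\mu(z)/\eta$ to $W(z)$.

Let $Q$ be any other square with $\Lambda_Q\ne\emptyset$. Let $Z_Q$ list the zeros $a$ such that $|a-\zeta|<\Re\zeta/2$ for some $\zeta\in\overline Q$. On $\overline Q$ we have $\alpha+25V_\mu\le\eta/2$. So at each $\lambda\in\Lambda_Q$ the last sum in (\ref{both}) is at least $\eta\ell/2$. Its terms have $|\lambda-a|<\ell$ and $\rho(\lambda,a)\le5\ell$, whence $g(\lambda,a)\le3\log(2\ell/|\lambda-a|)$. Therefore
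\begin{equation}\label{cover}
\sum\nolimits_{a\in Z_Q}\kappa_Q(\lambda,a)\ge\eta/6,\qquad\lambda\in\Lambda_Q .
\end{equation}

Let $p$ be a minimizer in (\ref{nu}), and put $P(w)=\int\kappa_Q(w,\lambda)\,dp(\lambda)$. Varying $p$ towards a point mass shows that $P\ge1/\nu(Q)$ on $\Lambda_Q$. As $P$ is continuous and $\int P\,dp=1/\nu(Q)$, equality holds on $\supp p$. Given any point $a$, let $\lambda_0$ be a nearest point of $\supp p$. For $\lambda\in\supp p$ we have $|\lambda_0-\lambda|\le2|a-\lambda|$ and $2\ell/|\lambda_0-\lambda|\ge\sqrt2$. These give $\kappa_Q(a,\lambda)\le3\kappa_Q(\lambda_0,\lambda)$, so $P(a)\le3/\nu(Q)$. Integrating (\ref{cover}) against $p$, we obtain
\[
\nu(Q)\le18\,\#Z_Q/\eta .
\]
For $a\in Z_Q$ we have $\ell/2\le\Re a\le3\ell$ and $|a-z_Q|\le2\ell$. Hence each zero belongs to a bounded number of the lists $Z_Q$, and $\rho(z,a)\le3\rho(z,z_Q)$. So these squares also contribute at most $CV_\mu(z)/\eta$.
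\end{proof}

\begin{lemma}\label{Lmom}
Suppose $W(1)=\infty$. If $v\in L^1(0,T)$ and the integrals $\int_0^Te^{\lambda(T-t)}v(t)\,dt$ are bounded for $\lambda\in\Lambda$, then $v=0$.
\end{lemma}

\begin{proof}
Otherwise $a=\min\supp v<T$. Put $G(z)=e^{az}\hat v(z)$ and $\eta=\min\{1,T-a\}$. A small multiple of $G$ satisfies the hypotheses of Lemma \ref{Ltwo}. As $W\equiv\infty$, we get $|G(z)|\le Ce^{-c\eta\Re z}$ in $\HH$. By the Paley--Wiener--Schwartz theorem, $\min\supp v\ge a+c\eta$, a contradiction.
\end{proof}

\begin{lemma}\label{Ldet}
Let $U$ be an $m\times m$ matrix whose columns are admissible inputs. Let $\Delta$ be its determinant, with convolution as the product. Then $\{e_\lambda*\Delta:\lambda\in\Lambda\}$ is a bounded family of distributions.
\end{lemma}

\begin{proof}
Only large $|\lambda|$ need be considered. Choose $\epsilon$ and a complex unit row vector $\xi$ with $\xi N(\epsilon)=\lambda^{-1}\xi$. For any input $u$, (\ref{sol}) gives
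\[
\xi x_\epsilon=\lambda\,e_\lambda*(\xi Bu).
\]
The responses to an admissible input form a bounded family, since they are continuous in $\epsilon$ and converge. Hence the rows $\lambda e_\lambda*(\xi BU)$ are bounded. Convolving with the adjugate of $U$, we see that the rows $\lambda(e_\lambda*\Delta)\xi B$ are bounded.

When $|\lambda|\to\infty$ we have $\epsilon\to0$, and so $\xi N\to0$. By (\ref{rank}), $\|\xi B\|\ge c$ for large $|\lambda|$, which proves the lemma.
\end{proof}

\begin{theorem}\label{Tdiv}
Assume (\ref{rank}) and $W(1)=\infty$. Then the admissible inputs are nowhere dense in $L^1_{\rm loc}(\RR_+,\RR^m)$. If $m=1$, the only admissible input is $u=0$.
\end{theorem}

\begin{proof}
Take $\Delta$ as in Lemma \ref{Ldet}, and let $v=\Delta*\phi$ with $\phi\in C_c^\infty(0,\infty)$. For every $T>0$ the numbers
\[
\int_0^Te^{\lambda(T-t)}v(t)\,dt=\langle e_\lambda*\Delta,\ \phi(T-\cdot)\rangle
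\]
are bounded on $\Lambda$. Lemma \ref{Lmom} gives $v=0$. As $\phi$ is arbitrary, $\Delta=0$. This settles the case $m=1$.

By continuity, the determinant also vanishes when the columns of $U$ lie in the closure of the admissible inputs. For $U(t)\equiv I$ it equals $t^{m-1}/(m-1)!$. So the closure is a proper subspace, and has empty interior.
\end{proof}

\section{Convergence}

We now prove the converse by constructing inputs whose transforms are small on $\Lambda$. Where $W$ is small this is done by placing zeros. The remaining squares are few, and a multiplier takes care of them.

Call a distribution $k$ with compact support in $\RR_+$ a \emph{compensator} if for every $T>0$ there is $C$ such that
\begin{equation}\label{comp}
|\hat k(\lambda)|\le C(1+|\lambda|)^Ce^{-T\Re\lambda},\qquad\lambda\in\Lambda,\quad\Re\lambda\ge1 .
\end{equation}
If $k$ is a nonzero compensator, then $k*\bar k$ is a nonzero real compensator. We write $k^{*n}$ for the $n$-th convolution power.

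\begin{lemma}\label{Lcomp}
If $k$ is a real compensator and $\psi\in C_c^\infty((0,\infty),\RR^m)$, then $k^{*n}*\psi$ is strongly admissible.
\end{lemma}

\begin{proof}
For $\phi\in C_c^\infty(\RR)$ and $v=k*\phi$,
\[
(e_\lambda*k*\phi)(0)=\int_{-\infty}^0e^{-\lambda t}v(t)\,dt=\hat k(\lambda)\hat\phi(\lambda)-\int_0^\infty e^{-\lambda t}v(t)\,dt .
\]
The middle expression is bounded for $\Re\lambda\le1$. The last is bounded on the rest of $\Lambda$, by (\ref{comp}) and the rapid decay of $e^{-T\lambda}\hat\phi(\lambda)$ in $\HH$ for large $T$. So the family $e_\lambda*k$, $\lambda\in\Lambda$, is bounded.

Put $\omega_\lambda=-\lambda e_\lambda$. Then
\[
\omega_\lambda=\delta_0-De_\lambda,\qquad\omega_\lambda=\delta_0+\lambda^{-1}D\omega_\lambda .
\]
The first identity shows that $\omega_\lambda*k$ is bounded. The second then shows that $\omega_\lambda*k\to k$ as $|\lambda|\to\infty$ in $\Lambda$.

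Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $N(\epsilon)^{-1}$, with multiplicity. They tend to infinity as $\epsilon\to0$, and $\det(I-zN(\epsilon))=\prod_j(1-z/\lambda_j)$. By Cramer's rule, the response to $k^{*n}*\psi$ is
\[
x_\epsilon=-\operatorname{adj}(I-N(\epsilon)D)\big[(\omega_{\lambda_1}*k)*\dots*(\omega_{\lambda_n}*k)*B\psi\big].
\]
The product of the first $n$ factors tends to $k^{*n}$ as a distribution. Hence the bracket converges locally uniformly with all derivatives. The differential operator in front has order at most $n-1$ and convergent coefficients.
\end{proof}

The points in the next lemma are chosen by Leja's greedy rule.

\begin{lemma}\label{Lleja}
If $\Lambda_Q\ne\emptyset$, there are points $a_1,\dots,a_r\in\Lambda_Q$, not necessarily distinct, such that $r\le4\nu(Q)$ and $\sum_jg(\lambda,a_j)\ge\ell_Q$ for all $\lambda\in\Lambda_Q$.
\end{lemma}

\begin{proof}
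Take $r=\lceil3\nu(Q)\rceil$ and any $a_1\in\Lambda_Q$. Let $a_{j+1}$ minimize $\sum_{l\le j}\kappa_Q(\cdot,a_l)$ on $\Lambda_Q$, and call the minimum $M_j$. These minima increase with $j$. Testing (\ref{nu}) with $r^{-1}\sum\delta_{a_j}$ gives
\[
3r\le\frac{r^2}{\nu(Q)}\le\sum_{j,l\le r}\kappa_Q(a_j,a_l)=r+2\sum_{j<r}M_j\le r+2rM_r .
\]
So $M_r\ge1$. On $\overline Q\times\overline Q$ we have $\rho\ge2\ell$, and hence $g\ge\ell\kappa_Q$.
\end{proof}

\begin{lemma}\label{Ldbar}
Let $\tau>0$, $\sigma=\tau/1152$ and $\mathcal Q_j=\{Q:W(z_Q)\le2^{-j}\sigma\}$. There is a distribution $k=\delta_\tau+h$ with $\supp h\subset[0,\tau/2]$ such that, for every $j\ge1$,
\begin{equation}\label{light}
|\hat k(\lambda)|\le C(1+|\lambda|)^3e^{-j\Re\lambda/2},\qquad\lambda\in\Lambda\cap Q,\quad Q\in\mathcal Q_j .
\end{equation}
\end{lemma}

\begin{proof}
Form a list $Z$ by entering the points of Lemma \ref{Lleja} for $Q$ once for each $j\ge1$ with $Q\in\mathcal Q_j$. It is locally finite, because $W(z_Q)>0$ when $\nu(Q)>0$. Put $\mu=\sum_{a\in Z}2(\Re a)\delta_a$. By (\ref{har}) and Lemma \ref{Lpot}(a), on all of $\overline\HH$,
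\begin{equation}\label{small}
V_\mu(z)\le144\sum_{j\ge1}\sum_{Q\in\mathcal Q_j}\frac{\nu(Q)\ell_Q}{\rho(z,z_Q)^2}\le144\sum_{j\ge1}4\cdot2^{-j}\sigma=\frac\tau2 .
\end{equation}
Define
\[
s(z)=-\sum\nolimits_{a\in Z}g(z,a)\quad(\Re z\ge0),\qquad s(z)=-\frac\tau2\Re z\quad(\Re z\le0).
\]
By (\ref{small}) the series converges locally uniformly off $Z$ in $\Re z>-1$. Its sum is harmonic near the imaginary axis and vanishes on it. At $\ii y$, the derivative of $s$ with respect to $\Re z$ is $-\tau/2$ from the left and $-V_\mu(\ii y)\ge-\tau/2$ from the right. Thus $s$ is subharmonic on $\mathbb C$. By (\ref{green}) and (\ref{small}), it is bounded in the strip $0\le\Re z\le1/2$.

Let $\chi$ be a smooth function of $\Re z$, equal to $0$ for $\Re z\le0$ and to $1$ for $\Re z\ge1/2$. Apply H\"ormander's theorem with $F=e^{-\tau z}\bar\partial\chi$ and $\varphi=2s+\log(1+|z|^2)$. We get $v$ with
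\begin{equation}\label{L2}
\bar\partial v=e^{-\tau z}\bar\partial\chi,\qquad\int|v|^2e^{-2s}(1+|z|^2)^{-3}dA<\infty .
\end{equation}
The function $H=v-\chi e^{-\tau z}$ is entire. Since $s\le0$ in $\HH$ and $\chi e^{-\tau z}$ is bounded, the mean value inequality on unit discs gives
\[
|H(z)|\le C(1+|z|)^3\max\{1,e^{-\tau\Re z/2}\}.
\]
So $H=\hat h$ with $\supp h\subset[0,\tau/2]$.

For $k=\delta_\tau+h$ we have $\hat k=v$ in $\Re z>1/2$. Near a point $a$ listed $r$ times in $Z$, the weight $e^{-2s}$ is comparable to $|z-a|^{-2r}$. Hence (\ref{L2}) forces $\hat k$ to vanish there to order at least $r$. Applying (\ref{fact}) to a multiple of $\hat k(z)/(1+z)^3$, we get $|\hat k(z)|\le C|1+z|^3e^{s(z)}$ in $\HH$.

Finally, the families $\mathcal Q_j$ decrease with $j$. So for $\lambda$ as in (\ref{light}), Lemma \ref{Lleja} gives $s(\lambda)\le-j\ell_Q\le-j\Re\lambda/2$.
\end{proof}

\begin{lemma}\label{Lpulse}
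Under {\rm(C1)}, for every $\tau>0$ there is a nonzero real compensator supported in $[0,4\tau]$.
\end{lemma}

\begin{proof}
Take $k$ and $\mathcal Q_j$ from Lemma \ref{Ldbar}. Since $W(r)\to0$ as $r\to+\infty$, Lemma \ref{Lpot}(b), applied at a large real point, shows that $\sum_{Q\notin\mathcal Q_j}\ell_Q^2/|z_Q|^2<\infty$ for each $j$. Put $R_{j,Q}=(2j+3)\ell_Q$. Delete finitely many of the squares outside $\mathcal Q_j$, so that the remaining family $\mathcal R_j$ satisfies
\[
\sum\nolimits_{Q\in\mathcal R_j}R_{j,Q}^2/|z_Q|^2\le4^{-j-1}.
\]
Let
\[
\Omega(y)=\sup_{j\ge1,\ Q\in\mathcal R_j}\big(R_{j,Q}-|y-\Im z_Q|\big)^+ ,
\]
with $\Omega=0$ if there are no terms. Each term has $R_{j,Q}\le|z_Q|/4$, is supported in $|y|\ge|z_Q|/2$, and has integral $R_{j,Q}^2$. Hence $\Omega$ is finite and $1$-Lipschitz, and $\int\Omega(y)(1+y^2)^{-1}dy<\infty$.

Let $b$ be given by the Beurling--Malliavin theorem. As $\hat b$ is bounded in $\HH$, $\log|\hat b|$ is at most the Poisson integral of $-\Omega$. Let $z\in Q\in\mathcal R_j$. On the interval $|y-\Im z|\le\Re z$, whose harmonic measure at $z$ is $1/2$, we have $\Omega\ge2j\ell_Q$. Thus
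\[
|\hat b(z)|\le e^{-j\ell_Q}\le e^{-j\Re z/2}.
\]
For each $j$, this estimate and (\ref{light}) cover all but finitely many squares. So $k_1=k*b$ is a nonzero compensator, and $k_1*\bar k_1$ is as required.
\end{proof}

\begin{theorem}\label{Tconv}
Under (\ref{rank}), the following are equivalent:
\begin{itemize}
\item[\rm(i)] condition {\rm(C1)} holds;
\item[\rm(ii)] the strongly admissible inputs are dense in $L^1_{\rm loc}(\RR_+,\RR^m)$;
\item[\rm(iii)] the admissible inputs are dense in $L^1_{\rm loc}(\RR_+,\RR^m)$.
\end{itemize}
When they hold, every interval $(0,\tau)$ supports a nonzero strongly admissible input. For $m=1$ they hold if and only if some nonzero input is admissible.
\end{theorem}

\begin{proof}
Assume (i). Lemmas \ref{Lcomp} and \ref{Lpulse} give inputs of arbitrarily short support. Let $k$ be a nonzero real compensator. Translation preserves (\ref{comp}), so we may assume $\min\supp k=0$.

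A continuous linear functional on $L^1_{\rm loc}(\RR_+)$ is given by a bounded function $\theta$ with compact support in $\RR_+$. Suppose it annihilates $k^{*n}*\psi$ for all $\psi\in C_c^\infty(0,\infty)$. Then $k^{*n}*\theta(-\cdot)$ vanishes on $(-\infty,0)$. By Titchmarsh's theorem so does $\theta(-\cdot)$, and hence $\theta=0$. The Hahn--Banach theorem, applied in each component, and Lemma \ref{Lcomp} give (ii).

Clearly (ii) implies (iii). The remaining implications follow from Theorem \ref{Tdiv}.
\end{proof}

\begin{corollary}\label{Cmom}
Let $\Lambda$ be any subset of $\mathbb C$, and let $T>0$. There is a nonzero $v\in L^1(0,T)$ with $\sup_{\lambda\in\Lambda}|\int_0^Te^{\lambda t}v(t)\,dt|<\infty$ if and only if $W(1)<\infty$.
\end{corollary}

\begin{proof}
Lemmas \ref{Lmom} and \ref{Lpulse} use no property of the set $\Lambda$. The first gives necessity. For sufficiency take $v(t)=(k*\phi)(T-t)$, where $k$ is a nonzero compensator, $\phi$ is a nonzero test function, and both are supported in $[0,T/2]$.
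\end{proof}

\section{Correction in the Boundary Layer}

Theorem \ref{Tconv} approximates a given input. We now ask to keep the input exactly, outside a thin initial layer. The examples at the end show that this is a stronger requirement.

\begin{theorem}\label{Tcorr}
Under (\ref{rank}), the following are equivalent:
\begin{itemize}
\item[\rm(i)] condition {\rm(C2)} holds;
\item[\rm(ii)] for every $\tau>0$, every $u\in C^\infty(\RR_+,\RR^m)$ of bounded support agrees on $[\tau,\infty)$ with a strongly admissible input;
\item[\rm(iii)] for every $\tau>0$, every such $u$ agrees on $[\tau,\infty)$ with an admissible input.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i), and apply Lemma \ref{Ldbar} with $\tau/(4n)$ in place of $\tau$. On the squares outside $\mathcal Q_j$ we have $\Re\lambda\le C_j\log(2+|\lambda|)$, so $e^{j\Re\lambda/2}$ is polynomially bounded there. Together with (\ref{light}), this shows that $k$ itself is a compensator. Moreover,
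\[
(k*\bar k)^{*n}=\delta_{\tau/2}+h_1,\qquad\supp h_1\subset[0,\tau/2-\eta],\qquad\eta=\tau/(8n).
\]
We prove (ii) for $\supp u\subset[0,T)$ by induction on $T$, in steps of length $\eta$. For $T\le\tau$ the zero input serves. For larger $T$, choose $\psi\in C_c^\infty((\tau/2,T),\RR^m)$ equal to $u$ on $[\tau,\infty)$. By Lemma \ref{Lcomp}, the input
\[
(\delta_{\tau/2}+h_1)*\psi(\cdot+\tau/2)=\psi+\psi_1
\]
is strongly admissible. Here $\psi_1$ is smooth and supported in $(0,T-\eta)$. By induction, $\psi_1$ agrees on $[\tau,\infty)$ with a strongly admissible $u_1$. Then $\psi+\psi_1-u_1$ is the required input.

Clearly (ii) implies (iii). Assume (iii), and suppose that (C2) fails. There are then $c_0>0$ and points $z_j=r_j+\ii y_j$ with
\[
W(z_j)\ge c_0,\qquad r_j/\log(2+|z_j|)\to\infty .
\]
Put $\zeta_j=-r_j+\ii y_j$, and fix $\tau>0$.

Consider the functionals $\phi\mapsto e^{-2\tau r_j}\hat\phi(\zeta_j)$ on the smooth functions supported in $[3\tau,4\tau]$. Take a nonzero $\phi_0\ge0$ in this space. On $\phi_0(t)e^{\ii y_jt}$ the $j$-th functional is at least $ce^{\tau r_j}$, whereas each $C^l$ norm of this function grows only polynomially in $|y_j|$. So the functionals are not equicontinuous. By the Banach--Steinhaus theorem there is a $\phi$, which can be taken real, such that along a subsequence
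\[
|\hat\phi(\zeta_j)|\ge e^{2\tau r_j}.
\]
By (iii), there is a matrix $U=\phi I+h$ with admissible columns, where $h$ is integrable and supported in $[0,\tau]$. Its convolution determinant $\Delta$ is integrable and supported in $[0,L]$, where $L=4m\tau$. Since $\|\hat h(\zeta_j)\|\le Ce^{\tau r_j}$, for large $j$ in the subsequence we have
\begin{equation}\label{lower}
|\hat\Delta(\zeta_j)|=|\det(\hat\phi(\zeta_j)I+\hat h(\zeta_j))|\ge1 .
\end{equation}

By Lemma \ref{Ldet} and the Banach--Steinhaus theorem, there is an $l$ such that $|\langle e_\lambda*\Delta,\psi\rangle|\le C\|\psi\|_{C^l}$ for all $\lambda\in\Lambda$ and all test functions $\psi$ supported in $[L+1,L+2]$. On that interval $e_\lambda*\Delta=\hat\Delta(\lambda)e^{\lambda t}$. Taking $\psi=\psi_0(t)e^{-\ii t\Im\lambda}$ with a fixed nonzero $\psi_0\ge0$ gives
\[
|\hat\Delta(\lambda)|\le C|1+\lambda|^le^{-\Re\lambda},\qquad\lambda\in\Lambda,\quad\Re\lambda\ge1 .
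\]
Apply Lemma \ref{Ltwo}, with $\eta=1$, to a multiple of $\hat\Delta(z)/(1+z)^l$. On the disc $|z-z_j|\le r_j/2$ we have $W\ge4c_0/9$. Hence on this disc
\[
\log|\hat\Delta(z)|\le-c_1r_j+o(r_j),
\]
where $c_1>0$ depends only on $c_0$. On the disc $|z-z_j|\le8r_j$, the support of $\Delta$ gives $\log|\hat\Delta(z)|\le7Lr_j+O(1)$. Since $|\zeta_j-z_j|=2r_j$, Hadamard's three circles theorem yields
\[
2\log|\hat\Delta(\zeta_j)|\le(28m\tau-c_1)r_j+o(r_j).
\]
For $\tau<c_1/(28m)$ this contradicts (\ref{lower}).
\end{proof}

Under (C2), a cut-off shows that any smooth input can be matched on any bounded interval $[\tau,T]$ with $\tau>0$. The next lemma helps to evaluate the two conditions.

\begin{lemma}\label{Leval}
{\rm(a)} Suppose $\Lambda$ contains a finite or infinite sequence with $\Re\lambda_j\ge1$ and $|\lambda_j-\lambda_l|\ge\gamma|j-l|$, where $\gamma>0$. Then $W(z)\ge c\sum_j\Re\lambda_j/\rho(z,\lambda_j)^2$, with $c$ depending only on $\gamma$.

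{\rm(b)} If $|\Im\lambda|\le C\Re\lambda$ for all $\lambda\in\Lambda$ with $\Re\lambda\ge1$, then {\rm(C1)} and {\rm(C2)} are equivalent.
\end{lemma}

\begin{proof}
(a) For fixed $j$,
\[
\sum_l\kappa_Q(\lambda_j,\lambda_l)\le1+\frac2\ell\int_0^\infty\log^+\frac{2\ell}{\gamma r}\,dr=1+\frac4\gamma .
\]
The uniform measure on the $\lambda_j$ in $Q$ therefore gives $\nu(Q)\ge\#\{j:\lambda_j\in Q\}/(1+4/\gamma)$. Now use (\ref{har}).

(b) Here (C1) says that $\sum\nu(Q)/\ell_Q<\infty$. Since $W(z)\le\sum\nu(Q)\ell_Q/(\Re z+\ell_Q)^2$, dominated convergence gives (C2).
\end{proof}

\begin{example}\label{Ex1}
Take the sequence $N+j^{-\alpha}I$, $j\ge1$, with $\alpha>0$. Then $\Lambda=\{j^\alpha\}$. The natural response from a nonzero $x_0\in\ker N$ is $e^{j^\alpha t}x_0$, which diverges for every $\alpha$. If $\alpha\le1$, each interval $[2l,2l+1]$, $l\ge1$, meets $\Lambda$, and Lemma \ref{Leval}(a) gives $W(1)=\infty$. If $\alpha>1$, then (\ref{nubd}) gives (C1), and Lemma \ref{Leval}(b) gives (C2).
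\end{example}

\begin{example}\label{Ex2}
Let $N(\epsilon)=N+\epsilon I$, where $1/\epsilon$ runs over the intervals $[2^j,\,2^j+e^{-j^\beta}]$, $j\ge1$, and $\beta>0$. On the $j$-th interval $\log(2\ell/|z-w|)\ge(j+1)\log2+j^\beta$, and the mean of the left side for the uniform measure exceeds this bound by $3/2$. So $\nu(Q)$ is comparable to $2^j/(j+j^\beta)$. Both conditions hold for $\beta>1$, and both fail for $\beta\le1$. For $\beta>1$ the strongly admissible inputs are thus dense, although no nonzero entire function vanishes on $\Lambda$.
\end{example}

\begin{example}\label{Ex3}
Let $\epsilon$ run over an interval $(0,\epsilon_0]$, and let $N(\epsilon)$ be analytic at $0$. The eigenvalues of $N(\epsilon)^{-1}$ have Puiseux expansions $\lambda=b\epsilon^{-r}(1+O(\epsilon^{r'}))$, with $b\ne0$ and $r,r'>0$.

Then \emph{{\rm(C1)} holds if and only if $\Re b\le0$ on every branch}. Indeed, in that case $\Re\lambda\le C|\lambda|^\theta$ on $\Lambda$ for some $\theta\in(0,1)$. By (\ref{nubd}), $W(1)$ is at most a multiple of the integral of $|z|^{-2}$ over a region $1\le\Re z\le C|z|^\theta$, which is finite. If some branch has $\Re b>0$, apply Lemma \ref{Leval}(a) to points on it with $|\lambda_j|=j$, $j$ large.

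For
\[
N(\epsilon)=\begin{pmatrix}\epsilon^2&1\\-\epsilon^3&0\end{pmatrix}
\]
we have $\Re\lambda=1/(2\epsilon)$ and $|\lambda|=\epsilon^{-3/2}$, so (C1) holds. Given a large $\lambda\in\Lambda$, choose points on its branch with $|\lambda_j-\lambda|=j$ for $1\le j\le\Re\lambda/2$. Lemma \ref{Leval}(a) gives $W(\lambda)\ge c$, so (C2) fails.
\end{example}

\section{Conclusions}

An unstable perturbation can be consistent with its singular model for a dense set of inputs. For a controllable limit system, the function $W$ decides whether this happens. It also decides whether a change in an arbitrarily thin initial layer suffices for every smooth input of bounded support. The inputs constructed here vanish near $t=0$, so their limits contain no impulses. When (C1) holds and (C2) fails, it remains to determine whether a layer of some positive width suffices, and to find the least such width.

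\end{document}
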